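# ONE POTENTIAL AND ONE LOG-PARTITION FUNCTION: SHORT PROOFS FOR IDENTIFICATION, INITIALIZATION, AND PLANNING WITH SELF-ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give shorter proofs of the two central theorems of *Action-Conditioned Predictive Learning with Causal Self-Attention*. For the initialization spectrum, we expand the scalar log-partition function of an attention head in the Walsh basis. One mixed derivative of each coefficient is a constant multiple of an averaged product of attention weights. Evaluating this derivative at zero gives the small-scale eigenvalue expansions, and integrating it over a box gives lower bounds at every scale. The score and value kernels are treated together, and the degree-two obstruction at uniform attention is a corollary. For one-sparse feature selection under a general input distribution, one potential gives both the ordering of the scores and the convergence rate. The prediction and planning guarantees follow. Neither proof adds a hypothesis, and both improve the original explicit bounds.

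## 1 INTRODUCTION

An attention model that predicts the outcomes of actions is useful to a planner only if training finds the history features on which those outcomes depend. Success depends on the training inputs and on the initialization. Anonymous (2026), cited below as ACPL, makes these two effects its main contributions. Its Theorem 7 characterizes the input distributions under which attention selects a single relevant feature. Its Theorem 14 describes how the tangent-kernel spectrum depends on interaction order and on the scale of the initial scores. ACPL does not label either one as its sole main theorem, so we prove both. We know of no earlier proofs other than the original ones.

Our tools have established precedents. The gradient and Hessian of a log-partition function are a mean and a covariance (Wainwright & Jordan, 2008), and Ramsauer et al. (2021) relate attention to the gradient of log-sum-exp. Closest to our use, Barboni et al. (2026) characterize positivity of an attention tangent kernel through linear independence of log-sum-exp functions. Walsh coefficients are averaged discrete derivatives (O'Donnell, 2014), and Yang & Salman (2019) express the eigenvalues of neural kernels on the cube as finite differences. Invariant orderings, arbitrary step sizes, and weight ratios appear in the analyses of softmax dynamics by Mei et al. (2020), Liu et al. (2024), and Varre et al. (2026), respectively. The planning step is the usual simulation argument (Kearns & Singh, 2002).

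The larger simplification concerns initialization. ACPL differentiates the head first and then takes Walsh coefficients entry by entry. Its proof uses a table of nine types of covariance entries, a lemma on Fourier coefficients of analytic functions, and two Taylor calculations. Positivity at every scale then requires a separate argument with two Laplace integrals and three auxiliary functions. We take the Walsh coefficient of one scalar function first and differentiate afterwards. The single identity (5) replaces all of these calculations.

For feature selection the saving is smaller. We keep the gradient calculation of ACPL and introduce a potential whose growth implies the score ordering needed to continue the argument. One induction replaces the separate invariance, flow, and descent estimates. It also gives the rates of ACPL's Theorems 6 and 19, which have their own proofs there. *The appendices contain complete proofs, and no result of ACPL is assumed.*

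## 2 Controlled Processes and Predictive Outcomes

A task $e$ is drawn from a prior $\nu$ on a finite set, and the first observation $o_1$ has law $P_e^0$. At stage $k\le H$, the agent sees the history $h_k=(o_1,a_1,y_1,\dots,a_{k-1},y_{k-1})$ and chooses an action $a_k$. The outcome $y_k\sim P_e(\cdot\mid h_k,a_k)$ consists of a reward in $[0,1]$ and the next observation. All alphabets are finite. Define

$$\Lambda(h_k)=\sum_e\nu(e)P_e^0(o_1)\prod_{i<k}P_e(y_i\mid h_i,a_i),\qquad P_\nu(y\mid h,a)=\frac{\Lambda(h,a,y)}{\Lambda(h)}.$$

The Bayes predictive kernel $P_\nu$ is defined on supported histories, meaning those with $\Lambda(h)>0$.

A policy $\pi$ sees only the history, so it produces $h_k$ with probability $\Lambda(h_k)\prod_{i<k}\pi(a_i\mid h_i)$. The next outcome therefore has conditional law $P_\nu$ under every policy. We write $\mathrm{SubOpt}_H(\pi)$ for the optimal expected total reward minus that of $\pi$.

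## 3 Sparse Dependence under General Training Distributions

A query is a stage–action pair $u=(k,a)$. Each history has a fixed feature vector $z(h)\in\{-1,1\}^P$, where $P\ge2$. Fix $\lambda>0$, and put $\sigma(x)=(1+e^{-x})^{-1}$ and $m_\lambda=\sigma'(\lambda)$.

**Assumption 1** (One-sparse logistic outcomes)**.** *Each query $u$ has two known possible outcomes, labeled $\pm1$, and an unknown index $j_\star(u)$. At every supported history, the label $+1$ has $P_\nu$-probability $\sigma(\lambda z_{j_\star(u)})$, where $z=z(h)$. The same formula defines $P_\nu(\cdot\mid u,z)$ on the whole cube.*

The model has a score matrix $B$, weights $\alpha=\mathrm{softmax}(B_{u,\cdot})$ for query $u$, and prediction $\widehat P_B(+1\mid u,z)=\sigma(\lambda\alpha^\top z)$. The loss $\mathcal L_D(B)$ is the expected cross-entropy when query $u$ has probability $w_u>0$ and its input $Z$ has law $D_u$. Let $\mathcal L_D^*$ be the corresponding conditional entropy, and set

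$$\varepsilon_u=1-\alpha_{j_\star(u)},\qquad \kappa_u=\min_{j\ne j_\star(u)}\Pr_{D_u}\{Z_j\ne Z_{j_\star(u)}\}.$$

The index $j_\star(u)$ is *identifiable* if no other index gives the same conditional outcome law $D_u$-almost surely. Training starts at $B=0$. The training time $T$ is the elapsed time for gradient flow and the sum of the step sizes for gradient descent.

**Theorem 2** (Identification and convergence)**.** *Under Assumption 1, $j_\star(u)$ is identifiable exactly when $\kappa_u>0$. Gradient flow on $\mathcal L_D$ has a unique global solution. Along this flow, and along full-batch gradient descent with arbitrary positive step sizes,*

$$\varepsilon_u\le\left[\frac{P^2}{(P-1)^2}+\frac{8w_u\lambda^2m_\lambda\kappa_uT}{P(P-1)^2}\right]^{-1/2}.\tag{1}$$

*For every $u$ and every $z\in\{-1,1\}^P$,*

$$\mathrm{TV}\big(P_\nu(\cdot\mid u,z),\widehat P_B(\cdot\mid u,z)\big)\le\frac{\lambda\varepsilon_u}{2},\qquad D_{\rm KL}\big(P_\nu(\cdot\mid u,z)\,\|\,\widehat P_B(\cdot\mid u,z)\big)\le\frac{\lambda^2\varepsilon_u^2}{2}.\tag{2}$$

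*In particular, $\mathcal L_D(B)-\mathcal L_D^*\le\frac{\lambda^2}{2}\sum_uw_u\varepsilon_u^2$.*

Together with Corollary 6, this contains Theorem 7 of ACPL. That theorem has the smaller coefficient $6/[P^2(P-1)]$ in place of $8/[P(P-1)^2]$. Appendix A proves (1) by showing that, for each irrelevant coordinate $j$, the potential $(\alpha_{j_\star(u)}/\alpha_j+P-1)^2$ grows at least linearly in $T$.

**Corollary 3** (The sign-paired design)**.** *Suppose that $D_u$ picks a uniform coordinate and an independent uniform sign, assigns that sign to the chosen coordinate, and assigns the opposite sign to all others. Then the irrelevant scores remain equal, their gap to the relevant score increases strictly to infinity, and (1) holds with $\kappa_u$ replaced by $1$.*

For uniform query weights, these are exactly the rates of Theorems 6 and 19 of ACPL.

## 4 Initialization and Interaction Order

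Let $P\ge1$, and let $e_0$ and $e_{j,\pm1}$, $1\le j\le P$, form an orthonormal basis of $\mathbb R^{2P+1}$. An input $z\in\{-1,1\}^P$ gives the tokens $x_j=e_{j,z_j}$ and a final query token $x_0=e_0$. A head with score matrix $A$ and value vector $v$ computes

$$\alpha_j=\frac{\exp(e_0^\top Ax_j)}{\sum_{i=0}^P\exp(e_0^\top Ax_i)},\qquad \varphi_z(A,v)=v^\top\sum_{j=0}^P\alpha_jx_j.$$

At initialization, $A=\tau e_0\big(\sum_j\xi_j(e_{j,1}-e_{j,-1})\big)^\top$ with $\xi$ uniform on the cube. The vector $v$ is independent of $\xi$ and satisfies $\mathbb E[vv^\top]=\sigma_v^2I$ with $\sigma_v>0$. The expected value kernel and the normalized expected score kernel are

$$k_1(z,z')=\mathbb E\langle\nabla_v\varphi_z,\nabla_v\varphi_{z'}\rangle,\qquad k_2(z,z')=\sigma_v^{-2}\,\mathbb E\langle\nabla_A\varphi_z,\nabla_A\varphi_{z'}\rangle.$$

Matrices carry the Frobenius inner product. The kernels act as operators with respect to the uniform measure on the cube, for which the Walsh functions $\chi_S(z)=\prod_{j\in S}z_j$ form an orthonormal basis.

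**Theorem 4** (Spectrum at initialization)**.** *Let $r\in\{1,2\}$. Every $\chi_S$ is an eigenfunction of $k_r$, with an eigenvalue $\mu_{r,s}(\tau)$ that depends on $S$ only through $s=|S|$. For $r\le s\le P$, put $c_{r,s}=\frac12\binom sr((s-1)!)^2$. Then, as $\tau\to0$,*

$$\mu_{r,s}(\tau)=\frac{c_{r,s}}{(P+1)^{2s}}\,\tau^{2s-2r}+O_{P,s}(\tau^{2s-2r+2}).\tag{3}$$

*For every real $\tau$, with the convention $0^0=1$,*

$$\mu_{r,s}(\tau)\ge\frac{c_{r,s}\cosh^{2r}(\tau)\sinh^{2s-2r}(\tau)}{(1+Pe^{|\tau|})^{2s}}.\tag{4}$$

*For $s<r$, the eigenvalue is positive at every $\tau$. Hence both kernels are positive definite whenever $\tau\ne0$.*

In the notation of ACPL, $\lambda_s^v=\mu_{1,s}$ and $\lambda_s^A=\sigma_v^2\mu_{2,s}$. Theorem 4 thus contains its Theorem 14. It also contains its Proposition 49, whose bounds have $e^{-2r|\tau|}$ in place of $\cosh^{2r}(\tau)$.

The proof, in Appendix B, uses the log-partition function and its Walsh coefficients,

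$$L(b,t;z)=\log\Big(e^{b_0}+\sum_{j=1}^Pe^{b_j+z_jt_j}\Big),\qquad L_S(b,t)=\mathbb E_z[\chi_S(z)L(b,t;z)].$$

Here $b_0$ and $b_j+z_jt_j$ are the token scores. The value and score eigenvalues are the squared norms of the gradient and Hessian of $L_S$. With $\partial_S=\prod_{j\in S}\partial/\partial t_j$ and $s\ge1$, the identity behind both (3) and (4) is

$$\partial_SL_S=(-1)^{s-1}(s-1)!\;\mathbb E_z\prod_{j\in S}\alpha_j.\tag{5}$$

For the next statement, let $\mathcal V_2=\mathrm{span}\{\chi_S:|S|\le2\}$. A *paired network* predicts $\sigma(F_\theta(z))$, where $F_\theta(z)=\sum_i\beta_i[\varphi_z(\omega_{i,+})-\varphi_z(\omega_{i,-})]$. The sum is finite, the coefficients $\beta_i$ are fixed, and the two heads in each pair start with equal parameters.

**Corollary 5** (The obstruction at uniform attention)**.** *At $A=0$, every first parameter derivative of a head lies in $\mathcal V_2$, also after a fixed linear transformation of the embeddings. For the one-hot embedding, the expected score kernel and the expected full kernel $k_1+\sigma_v^2k_2$ both have range $\mathcal V_2$.*

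*Suppose that inputs are uniform and the target probability is $\frac12+\delta\chi_S(z)$, with $|S|\ge3$ and $0<\delta<\frac12$. Then a paired network with zero initial scores is stationary under population gradient flow and descent on cross-entropy. Its total variation error is $\delta$ at every input.*

This is Proposition 13 of ACPL.

## 5 Planning with the Learned Kernel

We return to the model of Section 3.

**Corollary 6** (Bayes value suboptimality)**.** *Under Assumption 1, every policy $\widehat\pi$ obtained by exact dynamic programming under $\widehat P_B$ satisfies*

$$\mathrm{SubOpt}_H(\widehat\pi)\le\tfrac12\lambda H(H+1)\max_u\varepsilon_u.$$

## 6 Limitations

The models are those of ACPL: fixed binary features with one relevant coordinate per query in Section 3, and one-hot tokens with a fixed query in Theorem 4. We do not reprove its finite-sample, finite-width, or finite reachable-set theorems. Its finite-width parity guarantees use the spectrum through the target eigenvalue, so (4) can be inserted into them, but their training arguments are not shortened here.

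# A Proofs for Feature Selection and Planning

Fix a query and drop its index. Write $\star=j_\star(u)$, $n=P-1$, and $R_j=\alpha_\star/\alpha_j$ for $j\ne\star$.

**Lemma 7** (Ratio inequality)**.** *If $\alpha_\star$ is a largest attention weight, then for every $j\ne\star$,*

$$(R_j+n)\Big[\alpha_j+(R_j-1)\sum_{i\ne\star}\alpha_i^2\Big]\ge1.$$

*Proof.* We have $R_j\ge1$ and $R_j+n\ge P\ge1/\alpha_\star$. Hence

$$(R_j+n)(R_j-1)\alpha_i^2\ge\frac{\alpha_i^2}{\alpha_j}-\frac{\alpha_i^2}{\alpha_\star}\ge(2\alpha_i-\alpha_j)-\alpha_i=\alpha_i-\alpha_j.$$

Sum over $i\ne\star$ and add $(R_j+n)\alpha_j=\alpha_\star+n\alpha_j$. □

*Proof of Theorem 2.* Since $\sigma$ is injective, index $j$ gives the same outcome law as $\star$ exactly when $Z_j=Z_\star$ almost surely. This proves the identification claim.

**Prediction.** Put $I_i=\mathbf 1\{z_i\ne z_\star\}$ and $X=\sum_i\alpha_iI_i\le\varepsilon$. The label $z_\star$ has true probability $\sigma(\lambda)$ and predicted probability $\sigma(\lambda-2\lambda X)$. The Kullback–Leibler divergence is therefore $f(X)$, where

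$$f(0)=0,\qquad f'(x)=2\lambda\big[\sigma(\lambda)-\sigma(\lambda-2\lambda x)\big],$$

and the total variation distance is $f'(X)/(2\lambda)$. Because $m_\lambda\le\sigma'\le\frac14$ on $[-\lambda,\lambda]$, we have $4\lambda^2m_\lambda x\le f'(x)\le\lambda^2x$ on $[0,1]$. The upper bound gives (2), and averaging gives the excess-loss bound.

**Convergence.** The score row enters the loss only through $w\,\mathbb Ef(X)$. For $i\ne\star$, the inequality $XI_i\ge\alpha_iI_i$ gives

$$q_i:=\mathbb E[f'(X)I_i]\ge4\lambda^2m_\lambda\,\mathbb E[XI_i]\ge4\lambda^2m_\lambda\kappa\,\alpha_i.\tag{6}$$

Set $q_\star=0$, and let a dot denote the derivative along $-\nabla\mathcal L_D$ at the current point. From $\partial X/\partial B_j=\alpha_j(I_j-X)$ we get $\dot B_j=w\alpha_j(\sum_i\alpha_iq_i-q_j)$ for every $j$. Since $R_j=e^{B_\star-B_j}$,

$$\dot R_j=w\alpha_\star\Big[q_j+(R_j-1)\sum_{i\ne\star}\alpha_iq_i\Big].$$

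Suppose that all $R_j\ge1$, so that $\alpha_\star\ge1/P$. Then (6) and Lemma 7 give

$$(R_j+n)\dot R_j\ge\gamma:=4w\lambda^2m_\lambda\kappa/P.\tag{7}$$

A step of size $\eta$ replaces $R_j$ by $R_je^{\eta\dot R_j/R_j}\ge R_j+\eta\dot R_j$. It therefore increases $(R_j+n)^2$ by at least $2\gamma\eta$. Starting from $R_j=1$, induction yields

$$R_j+n\ge\sqrt{P^2+2\gamma T}\qquad\text{for all }j\ne\star,\tag{8}$$

because (8) itself supplies the hypothesis $R_j\ge1$ for the next step.

The gradient is a smooth function of $\alpha$ on the closed simplex, so it is bounded and Lipschitz in $B$. Gradient flow thus has a unique global solution, which is the limit of gradient descent as the step size tends to zero. Hence (8) also holds for the flow.

Finally, multiply (8) by $\alpha_j$ and sum over $j\ne\star$. The left side becomes $n\alpha_\star+n\varepsilon=n$, so $\varepsilon\le n/\sqrt{P^2+2\gamma T}$. This is (1). □

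*Proof of Corollary 3.* The loss and the starting point are invariant under permutations of the irrelevant coordinates, so their weights all equal $\varepsilon/n$. The event $I_i=1$ occurs exactly when the chosen coordinate is $i$ or $\star$. In these cases $X=\alpha_i$ and $X=n\alpha_i$, respectively, so $\mathbb E[XI_i]=\alpha_i$. Thus (6)–(8) hold with $\kappa$ replaced by $1$. The score gap $\log R_j$ increases strictly by (7) and diverges by (8). □

*Proof of Corollary 6.* Put $\epsilon=\frac\lambda2\max_u\varepsilon_u$. The kernels $P_\nu$ and $\widehat P_B$ have the same supported histories, and by (2) they are everywhere within total variation distance $\epsilon$. Run any policy under both kernels, with a common first observation. While the histories agree, use the same action and an optimal coupling of the outcomes. The stage-$k$ rewards differ with probability at most $k\epsilon$, so the two values differ by at most $\epsilon H(H+1)/2$. Apply this to a Bayes-optimal policy and to $\widehat\pi$, and use the optimality of $\widehat\pi$ under $\widehat P_B$. □

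# B Proofs for the Initialization Spectrum

*Proof of Theorem 4.* A head depends on $A$ only through $\zeta=A^\top e_0$. Write

$$\zeta=b_0e_0+\sum_{j=1}^P\big[(b_j+t_j)e_{j,1}+(b_j-t_j)e_{j,-1}\big].$$

Then $b_0,\sqrt2\,b_j,\sqrt2\,t_j$ are orthonormal coordinates, the initialization is $(b,t)=(0,\tau\xi)$, and the function $L$ of Section 4 is $\log\sum_{j=0}^Pe^{\zeta^\top x_j}$. Let $\nabla$ denote the Euclidean gradient in $\zeta$. Since $\varphi_z=v^\top\nabla L$, we have $\nabla_v\varphi_z=\nabla L$ and $\nabla_A\varphi_z=e_0(\nabla^2L\,v)^\top$. Averaging over $v$ and substituting $L=\sum_S\chi_SL_S$ gives

$$k_r(z,z')=\sum_{S,S'}\chi_S(z)\chi_{S'}(z')\;\mathbb E_\xi\big[\langle\nabla^rL_S,\nabla^rL_{S'}\rangle(0,\tau\xi)\big].$$

**Diagonalization.** The variables $z_j$ and $t_j$ enter $L$ only through their product. Hence $L_S$ is odd in $t_j$ for $j\in S$ and even in $t_j$ otherwise. The reflection $t_j\mapsto-t_j$ is an isometry, so $\langle\nabla^rL_S,\nabla^rL_{S'}\rangle$ is odd in $t_j$ for $j\in S\triangle S'$ and even otherwise. Averaging over $\xi$ removes all terms with $S\ne S'$. The eigenvalue of $\chi_S$ is therefore

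$$\mu_{r,s}(\tau)=\|\nabla^rL_S(0,\tau\mathbf 1)\|^2.\tag{9}$$

This is an even analytic function of $\tau$. Permuting positions shows that it depends on $S$ only through $s$.

**The identity.** Each $t_j$ appears in exactly one summand inside the logarithm, and the $s$th derivative of $\log x$ is $(-1)^{s-1}(s-1)!\,x^{-s}$. Thus, for $s\ge1$,

$$\partial_SL=(-1)^{s-1}(s-1)!\prod_{j\in S}z_j\alpha_j.$$

Multiplying by $\chi_S(z)$ and averaging proves (5).

**Evaluation at zero.** By oddness, every monomial in the Taylor series of $L_S$ at the origin is divisible by $\prod_{j\in S}t_j$. All weights equal $1/(P+1)$ there, so (5) gives

$$L_S=\frac{(-1)^{s-1}(s-1)!}{(P+1)^s}\prod_{j\in S}t_j+\big(\text{terms of degree at least }s+1\text{ in }(b,t)\big).\tag{10}$$

Let $s\ge r$. In the orthonormal coordinates, each $r$-element set $J\subseteq S$ gives $r!$ entries of $\nabla^rL_S$ equal to $2^{-r/2}\partial_JL_S$. Since $r!/2^r=\frac12$ for $r=1,2$, equation (9) becomes

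$$\mu_{r,s}(\tau)=\frac12\sum_{J\subseteq S,\ |J|=r}\big(\partial_JL_S(0,\tau\mathbf 1)\big)^2+\big(\text{sum of squares of the other entries}\big).\tag{11}$$

By (10), each $\partial_JL_S(0,\tau\mathbf 1)$ equals $\pm(s-1)!\,(P+1)^{-s}\tau^{s-r}+O(\tau^{s-r+1})$, and every other entry is $O(\tau^{s-r+1})$. This gives the leading term in (3) with remainder $O(\tau^{2s-2r+1})$. Evenness removes the odd power and proves (3).

**Integration over a box.** By evenness, take $\tau\ge0$. The function $\partial_JL_S$ vanishes whenever $t_i=0$ for some $i\in S\setminus J$, because it is odd in those variables. The fundamental theorem of calculus, applied once in each of them, gives

$$\partial_JL_S(0,\tau\mathbf 1)=\int_{[0,\tau]^{S\setminus J}}\partial_SL_S(0,t)\,dt_{S\setminus J}.$$

The remaining coordinates of $t$ are held at $\tau$, and there is no integration if $J=S$. On this box, $\alpha_j\ge e^{z_jt_j}/(1+Pe^\tau)$. Independence of the $z_j$ then gives

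$$\mathbb E_z\prod_{j\in S}\alpha_j\ge\frac{\prod_{j\in S}\cosh t_j}{(1+Pe^\tau)^s}.$$

Substituting (5) into the integral, we obtain

$$|\partial_JL_S(0,\tau\mathbf 1)|\ge\frac{(s-1)!\,\cosh^r(\tau)\sinh^{s-r}(\tau)}{(1+Pe^\tau)^s}.$$

Inserting this into (11) proves (4).

**The cases $s<r$.** For these three cases, (9) is positive because the following derivatives never vanish:

$$\partial_{b_0}L_\varnothing=\mathbb E_z\alpha_0,\qquad \partial_{b_0}^2L_\varnothing=\mathbb E_z[\alpha_0(1-\alpha_0)],\qquad \partial_{b_0}\partial_{t_j}L_{\{j\}}=-\mathbb E_z[\alpha_0\alpha_j].\qquad\square$$

*Proof of Corollary 5.* By (10), $\nabla^rL_S(0,0)=0$ whenever $|S|>r$. All entries of $\nabla L$ and $\nabla^2L$ at $A=0$ therefore lie in $\mathcal V_2$, and so do the first parameter derivatives of the head. Replacing each embedding $x_j$ by $Wx_j$ turns the head into $\varphi_z(W^\top AW,W^\top v)$, so the chain rule preserves this inclusion. The eigenvalues at $\tau=0$ vanish for $s>2$, while Theorem 4 gives $\mu_{2,s}(0)>0$ for $s\le2$. This identifies both ranges.

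A paired network starts with $F_\theta=0$, so it predicts $\frac12$ at every input. Its population gradient is $-\delta\,\mathbb E_z[\chi_S\nabla_\theta F_\theta]$, which vanishes because $\chi_S$ is orthogonal to $\mathcal V_2$. Gradient descent does not move. The loss is smooth, so the constant trajectory is also the unique gradient flow. □

# C Relation to the Original Arguments

Several ingredients rederived above come from ACPL. In Appendix A, these are the disagreement mass $X$, the bound (6), the formula for the score velocities, and the use of $e^x\ge1+x$ for unrestricted step sizes (its Lemma 42 and proof of Theorem 7). In Appendix B, they are the sum-and-difference coordinates, the use of sign symmetry for diagonalization, and the choice of entries retained in (11) (its Lemma 46 and Proposition 49).

The new steps are the potential $(R_j+P-1)^2$ with Lemma 7, and the reduction of both spectra to the scalar coefficients $L_S$. The mixed-derivative formula for log-sum-exp is elementary and standard. Applied to $L_S$, it gives both the local expansion and the bound at every scale.
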